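\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\lng}{\langle}
\newcommand{\rng}{\rangle}
\newcommand{\Hi}{\mathbb H}
\newenvironment{proof}{{\noindent\bf Proof.}}{\hfill$\Box$\par\medskip}

\begin{document}

\title{A direct proof of the duality between isotone and subadditive
projections onto convex cones in Hilbert spaces\thanks{{\it Subject
Classification:} Primary 46C05, Secondary 90C33; {\it Key words and phrases:}
dual cones, isotone projections, subadditive projections, Moreau
decomposition.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of S.~Z.~N\'emeth says that the metric projection onto a closed
convex cone of a Hilbert space is isotone exactly when the projection onto the
dual cone is subadditive, each property being understood in the preorder of
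the cone projected onto. The original proof depends on a characterization of
the convex sets with isotone projection by their invariance under extended
lattice operations. We prove the theorem in full generality from Moreau's
decomposition alone. Each implication consists of one application of the
hypothesis and one estimate of a scalar product.
\end{abstract}

\section{Introduction}

In this note a cone is always nonempty, closed and convex. The complementarity
problem given by a cone $K$ and a mapping $f$ is equivalent to the fixed point
equation $x=P_K(x-f(x))$, where $P_K$ is the metric projection onto $K$. Order
properties of $P_K$ can therefore help to solve it by iteration. Isac and
A.~B.~N\'emeth \cite{IN86,IN90} introduced the cones with isotone projection
and put them to this use. A second such property, subadditivity, turns out to
be dual to the first: if $L$ is the dual cone of $K$, then $P_K$ is
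$K$-isotone precisely when $P_L$ is $L$-subadditive. A.~B.~N\'emeth and
S.~Z.~N\'emeth \cite{NN12} discovered this in Euclidean spaces, by a finite
dimensional argument, and S.~Z.~N\'emeth \cite{N14} proved it in Hilbert
spaces. It was later applied to asymmetric vector norms
\cite[Section~8]{NN20}.

The proof in \cite{N14} is the only earlier one for Hilbert spaces that we
know of. Its tool is the theorem that a closed convex set has an isotone
projection if and only if it is invariant under four lattice-like operations,
which extend those of Gowda, Sznajder and Tao \cite{GST04}. This invariance
theorem generalizes a lemma of Nishimura and Ok \cite{NO12}. It is proved for
Euclidean spaces in \cite[Theorem~1]{NN13}, after a calculus for the
operations has been developed, and it is stated without proof for Hilbert
spaces in \cite{N14}. Each implication of the duality uses both of its
directions, in order to pass between the $K$-isotonicity and the
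$L$-isotonicity of $P_K$. A further argument connects the $L$-isotonicity of
$P_K$ with subadditivity.

The proof below needs neither the invariance theorem nor the passage through
$L$-isotonicity. From isotonicity we obtain that
$P_L(u+v)-P_Lu-P_Lv$ has projection zero onto $K$. From subadditivity we
obtain the identity
\[
P_Kv=P_Ku+P_K(v-P_Ku)\qquad\text{whenever } v-u\in K,
\]
from which isotonicity can be read off.

Some ingredients have antecedents. Our first implication starts from an
inequality used in \cite{N14} with the cones interchanged, and its estimate is
akin to the one in the first half of the proof of \cite[Theorem~1]{NN13}. The
right-hand side of the above identity is the vector denoted by
$(P_Ku)\sqcup v$ in \cite{NN13}. The saving comes from applying each
hypothesis directly, at vectors for which the resulting bound is a component
of a Moreau decomposition.

Section~2 fixes the notation and recalls Moreau's theorem, with its standard
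proof. Section~3 contains the proof of the duality.

\section{Preliminaries}

We work in a real Hilbert space $(\Hi,\lng\cdot,\cdot\rng)$ with norm
$\|\cdot\|$. Cones are not required to be pointed or generating. For a cone
$K$ we write $x\le_K y$ when $y-x\in K$. A mapping $T:\Hi\to\Hi$ is
\emph{$K$-isotone} if $Tx\le_K Ty$ whenever $x\le_K y$. It is
\emph{$K$-subadditive} if $T(x+y)\le_K Tx+Ty$ for all $x,y\in\Hi$.

The \emph{dual} $K^*$ consists of the vectors having nonnegative scalar
product with every element of $K$. Two cones $K$ and $L$ are \emph{mutually
dual} if $L=K^*$ and $K=L^*$. In this case an inequality in the sense of one
cone becomes a numerical inequality when we take its scalar product with an
element of the other cone.

The \emph{metric projection} $P_Kx$ is the point of $K$ nearest to $x$. As for
any nonempty closed convex set, it is the unique $k\in K$ satisfying
\begin{equation}\label{var}
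\lng k-x,y-k\rng\ge0\qquad\text{for all } y\in K.
\end{equation}
Our only tool is the classical decomposition theorem of Moreau \cite{M62}.

\begin{lemma}[Moreau]\label{moreau}
For mutually dual cones $K,L\subset\Hi$ and vectors $x,k,l\in\Hi$, conditions
{\rm(a)} and {\rm(b)} are equivalent:
\begin{enumerate}[(a)]
\item $k\in K$, $l\in L$, $x=k-l$ and $\lng k,l\rng=0$.
\item $k=P_Kx$ and $l=P_L(-x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If (a) holds, then $\lng k-x,y-k\rng=\lng l,y\rng\ge0$ for $y\in K$, so
$k=P_Kx$. By symmetry, $l=P_L(-x)$. Conversely, let $k=P_Kx$. Taking $y=0$ and
$y=2k$ in \eqref{var} gives $\lng k-x,k\rng=0$, and then \eqref{var} says that
$k-x\in L$. Thus the pair $k$, $k-x$ satisfies (a), and by the first part it
is the pair in (b).
\end{proof}

In particular, for every $x\in\Hi$,
\begin{equation}\label{dec}
P_Kx-x=P_L(-x)\in L,\qquad P_Lx-x=P_K(-x)\in K,
\end{equation}
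and
\begin{equation}\label{orth}
\lng P_Kx,P_Kx-x\rng=0,\qquad \lng P_Lx,P_Lx-x\rng=0.
\end{equation}
Each projection fixes the points of its own cone. Hence, by \eqref{dec}, $P_L$
vanishes on $-K$.

\section{The main result}

\begin{theorem}[S.~Z.~N\'emeth \cite{N14}]\label{main}
For any two mutually dual closed convex cones $K$ and $L$ of a real Hilbert
space $\Hi$, conditions {\rm(i)} and {\rm(ii)} are equivalent:
\begin{enumerate}[(i)]
\item The projection $P_K$ is $K$-isotone.
\item The projection $P_L$ is $L$-subadditive.
\end{enumerate}
\end{theorem}

\begin{proof}

(i)$\implies$(ii): Given $u,v\in\Hi$, put
\[
p=P_L(u+v),\qquad w=P_Lu+P_Lv,\qquad k=P_K(p-w).
\]
By \eqref{dec} we have $u+v\le_K w$, that is, $p-w\le_K p-(u+v)$. The
right-hand side lies in $K$, again by \eqref{dec}, so it is fixed by $P_K$,
and isotonicity gives
\[
k\le_K p-(u+v).
\]
Since $k\in K$ and $w,p\in L$, it follows that
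\[
\|k\|^2=\lng k,p-w\rng\le\lng k,p\rng\le\lng p-(u+v),p\rng=0,
\]
where both equalities come from \eqref{orth}. Hence $k=0$, and \eqref{dec}
yields $w-p=k-(p-w)\in L$. This is the required inequality $p\le_L w$.
\medskip

(ii)$\implies$(i): Given $u\le_K v$, put
\[
a=P_Ku,\qquad k=P_K(v-a),\qquad l=P_L(a-v).
\]
Since $a-u\in L$ by \eqref{dec} and $u-v\in-K$, subadditivity gives
\[
l\le_L P_L(a-u)+P_L(u-v)=a-u.
\]
Since $a\in K$ and $l\in L$, it follows by \eqref{orth} that
\[
0\le\lng a,l\rng\le\lng a,a-u\rng=0.
\]
By Lemma~\ref{moreau}, we also have $v-a=k-l$ and $\lng k,l\rng=0$. Thus
$v=(a+k)-l$, where $a+k\in K$ is orthogonal to $l\in L$. The same lemma now
gives $P_Kv=a+k$, so $P_Kv-P_Ku=k\in K$.
\end{proof}

\end{document}
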